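\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}[1]{[#1]}
\newcommand{\DB}[1]{\langle #1]}
\newcommand{\nf}[1]{\lceil #1\rceil}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{proofsketch}{Proof sketch}

\title{Associative Selections from Intensional Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intensional composition describes the beliefs of one non-rigid group about the beliefs of another. B\'ilkov\'a and Sedl\'ar, who introduced it, asked whether some variant of it yields a monoid. We answer this question for variants that work by selection: given the views (sets of accessible worlds) of two nowhere empty groups, they keep at each world at least one view of the composite, and add none. A selection can make the nowhere empty groups a monoid with the usual unit if and only if the set of worlds is finite. In the finite case the composition laws for ``everyone believes'' and ``someone believes'' can both be kept. In the infinite case an associative selection on these groups has neither of the two laws, nor the usual right unit. No naturality or definability is assumed. We also locate the obstruction on infinite frames. Associativity is compatible with both laws when all views are finite, but there are three single agents and one two-member group for which no selection has all three properties.
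\end{abstract}

\section{Introduction}

When groups are fixed sets of agents, iterated belief is governed by a monoid. Agents are accessibility relations, groups are composed by composing their members, and ``the editors believe that the referees believe that the authors believe'' needs no brackets. But groups such as ``the referees'' are \emph{intensional}: who belongs to them depends on the world. To compose them, one has to choose a member of the second group anew in every world that a member of the first considers possible. The result then depends on the bracketing.

Epistemic logics of intensional groups go back to Grove and Halpern \cite{GH93}, and were given a neighborhood semantics in \cite{BCR21}. B\'ilkov\'a and Sedl\'ar \cite{BS23} equip the groups with algebraic operations. One of them is the \emph{intensional composition} $\otimes$ just described, for which they obtain a right-unital magma and a complete logic. They close by asking whether a variant of $\otimes$ gives a monoid.

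On the neighborhoods of nowhere empty groups, $\otimes$ is Peleg's composition of multirelations \cite{Peleg87}, which is known not to be associative \cite{FS15}. The standard repairs \emph{add} neighborhoods. One closes them under supersets, as in game logic \cite{Parikh85}, or under unions \cite{FKST17,Garner20}. Read epistemically, these repairs put members into the composite group that do not arise by composing members of the given groups. On the negative side, Klin and Salamanca \cite{KS18} prove that the double covariant powerset functor carries no monad structure; see \cite{ZM22} for related no-go theorems. Their theorem concerns compositions that are natural in the underlying set. It does not exclude an operation chosen for a particular frame, which is all that the semantics of \cite{BS23} requires.

In this paper we ask whether associativity can be obtained by \emph{discarding} neighborhoods. We call such a variant of $\otimes$ a selection, and we place no condition on how the choice is made (Section~\ref{sec:selection}). Our main result is that a selection makes the nowhere empty groups a monoid with the usual unit exactly when the frame is finite (Theorem~\ref{thm:main}). So the obstruction differs from that of \cite{KS18}, which already appears on finite sets.

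For infinite frames we also determine, for three classes of groups, which of the laws
\[
\text{(E)}\quad \B{\alpha\cdot\beta}\varphi\leftrightarrow\B{\alpha}\B{\beta}\varphi
\qquad\qquad
\text{(S)}\quad \DB{\alpha\cdot\beta}\varphi\leftrightarrow\DB{\alpha}\DB{\beta}\varphi
\]
can be kept. Here $\B{\alpha}$ reads ``everyone in $\alpha$ believes'' and $\DB{\alpha}$ reads ``someone in $\alpha$ believes''. Each entry below says whether some set of nowhere empty groups containing the class carries an associative selection with the indicated laws.
\begin{center}
\begin{tabular}{l|ccc}
 & (S) & (E) & (E) and (S)\\ \hline
groups whose neighborhoods are finite sets & yes & yes & yes\\
groups with finitely many neighborhoods at each world & yes & no & no\\
all groups & no & no & no
\end{tabular}
\end{center}
The constructions are in Section~\ref{sec:positive} and the counterexamples in Section~\ref{sec:negative}. Longer proofs are given in the Appendix.

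\section{Composition and selection}\label{sec:selection}

Fix a non-empty set $W$ of worlds. For a relation $r$ on $W$ let $r(w)=\{u\mid (w,u)\in r\}$. Relations are composed from left to right. We use the axiom of choice.

\begin{definition}[\bfseries Intensional composition \cite{BS23}]
An \emph{intensional group} $f$ assigns to each world $w$ a set $f(w)$ of relations on $W$. It is \emph{inhabited} if no $f(w)$ is empty. For inhabited $g$, let $g^\dagger$ be the set of relations $q$ such that for each $u$ there is $r\in g(u)$ with $q(u)=r(u)$. Put
\[
(f\otimes g)(w)=\{r\circ q\mid r\in f(w),\ q\in g^\dagger\},\qquad 1(w)=\{\mathrm{id}_W\}.
\]
\end{definition}

\begin{remark}
We consider only inhabited groups. The axioms $\DB{1}\varphi\leftrightarrow\varphi$ and $\DB{\alpha\cdot\beta}\varphi\leftrightarrow\DB{\alpha}(\neg\DB{\beta}\top\lor\DB{\beta}\varphi)$ of \cite{BS23} yield $\DB{1\cdot\beta}\top$. So in a monoid validating them every group is inhabited. For inhabited groups, the two composition axioms of \cite{BS23} are (E) and (S).
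\end{remark}

The modalities see a member $r\in f(w)$ only through its \emph{view} $r(w)$. The views are the neighborhoods of \cite{BCR21,BS23}.

\begin{definition}[\bfseries Profile]
A \emph{profile} $a$ assigns to each world $w$ a non-empty family $a(w)$ of subsets of $W$, its \emph{views} at $w$. We put $\bar a(w)=\bigcup a(w)$, and write $a\subseteq b$ if $a(w)\subseteq b(w)$ for all $w$. For $P\subseteq W$ let
\[
\B{a}P=\{w\mid \forall X\in a(w): X\subseteq P\},\qquad
\DB{a}P=\{w\mid \exists X\in a(w): X\subseteq P\}.
\]
Profiles are composed by
\[
(a\otimes b)(w)=\Big\{\bigcup_{u\in X}Y_u \;\Big|\; X\in a(w),\ Y_u\in b(u)\text{ for all }u\in X\Big\},
\qquad 1(w)=\{\{w\}\}.
\]
\end{definition}

An inhabited group $f$ has the profile $\nu f(w)=\{r(w)\mid r\in f(w)\}$, and $\nu(f\otimes g)=\nu f\otimes\nu g$. Every profile $a$ arises in this way, for instance from $a^\flat(w)=\{\{w\}\times X\mid X\in a(w)\}$. The definitions give
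\[
1\otimes a=a=a\otimes 1,\qquad \B{a\otimes b}P=\B{a}\B{b}P,\qquad \DB{a\otimes b}P=\DB{a}\DB{b}P.
\]
So for profiles only associativity is missing.

\begin{example}\label{ex:nonassoc}
At $w$ the editor considers two worlds possible: $a(w)=\{\{u,u'\}\}$. In both of them the referee is sure that the world is $v$: $b(u)=b(u')=\{\{v\}\}$. At $v$ there are two authors with incomparable views: $c(v)=\{X,Y\}$. Then $(a\otimes b)\otimes c$ has the views $X,Y$ at $w$, while $a\otimes(b\otimes c)$ also has $X\cup Y$. This is the familiar failure of associativity for Peleg composition \cite{FS15}.
\end{example}

\begin{definition}[\bfseries Selection]
A \emph{selection} on a set $G$ of profiles is an operation $*:G\times G\to G$ such that $a*b\subseteq a\otimes b$ for all $a,b\in G$. We consider the following laws, required for all $a,b\in G$ and $P\subseteq W$:
\[
\mathrm{(U)}\ \ a*1=a\qquad
\mathrm{(E)}\ \ \B{a*b}P=\B{a}\B{b}P\qquad
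\mathrm{(S)}\ \ \DB{a*b}P=\DB{a}\DB{b}P.
\]
\end{definition}

Since $a*b$ is a profile, a selection keeps at least one view at each world. Law (E) says that the views kept have the same union as all the views of $a\otimes b$. Law (S) says that every view of $a\otimes b$ includes one that is kept. The set $G$ need not be closed under $\otimes$.

One might instead try to select among the relations $r\circ q$ themselves. This fails on very small frames (Appendix~\ref{ap:literal}), which is why we select views.

\begin{proposition}\label{prop:literal}
If $|W|\geq4$, then no associative operation $*$ on the inhabited groups such that $(f*g)(w)\subseteq(f\otimes g)(w)$ for all $f,g,w$ validates \emph{(E)} or \emph{(S)}.
\end{proposition}

\begin{theorem}[\bfseries Monoids by selection]\label{thm:main}
Let $G$ be the set of all profiles on $W$.
\begin{enumerate}
\item If $W$ is finite, then some selection satisfying \emph{(E)} and \emph{(S)} makes $G$ a monoid with unit $1$.
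\item If $W$ is infinite, then every associative selection on $G$ violates each of \emph{(U)}, \emph{(E)} and \emph{(S)}.
\end{enumerate}
\end{theorem}

The two parts are proved in Subsections~\ref{sec:finiteframes} and~\ref{sec:residues}. In terms of relational frames they give the following.

\begin{corollary}
The set $W$ is finite iff the inhabited groups carry a monoid operation $*$ with unit $1$ such that $\nu(f*g)$ depends only on $\nu f$ and $\nu g$, and $\nu(f*g)\subseteq\nu(f\otimes g)$.
\end{corollary}
\begin{proof}
Such an operation induces an associative selection with (U) on all profiles, so $W$ is finite. Conversely, let $\bullet$ be the selection of Theorem~\ref{thm:main}(1). If $|W|=1$, then $\nu$ is a bijection and we are done. Otherwise no $a^\flat$ equals $1$. So $f*g=(\nu f\bullet\nu g)^\flat$ makes the inhabited groups other than $1$ a semigroup, and we adjoin $1$ as its unit.
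\end{proof}

\section{Associative selections}\label{sec:positive}

\subsection{Finite views and reduced composition}

Let $a^\cup(w)$ be the set of unions of non-empty subfamilies of $a(w)$, and write $a\sim b$ if $a^\cup=b^\cup$. The next lemma is essentially the associativity of union-closed multirelations \cite{FKST17}. We give a short proof using an instantial modality as in \cite{BBE19}.

\begin{lemma}\label{lem:congruence}
The relation $\sim$ is a congruence for $\otimes$, and $(a\otimes b)\otimes c\sim a\otimes(b\otimes c)$. If $a\sim b$, then $\B{a}=\B{b}$ and $\DB{a}=\DB{b}$.
\end{lemma}
\begin{proof}
Let $I_a(P,Q)$ be the set of worlds at which some view of $a$ is included in $P$ and meets $Q$. The operators $\B{a}$, $\DB{a}$ and $I_a$ do not change when $a$ is replaced by $a^\cup$. Moreover, $Z\in a^\cup(w)$ iff $w\in\DB{a}Z$ and $w\in I_a(Z,\{v\})$ for all $v\in Z$. Hence $a\sim b$ iff $\DB{a}=\DB{b}$ and $I_a=I_b$. Now
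\[
\DB{a\otimes b}P=\DB{a}\DB{b}P,\qquad I_{a\otimes b}(P,Q)=I_a(\DB{b}P,I_b(P,Q)),
\]
so $\sim$ is a congruence. For both bracketings of $a,b,c$ the two operators have the values $\DB{a}\DB{b}\DB{c}P$ and $I_a(\DB{b}\DB{c}P,I_b(\DB{c}P,I_c(P,Q)))$.
\end{proof}

Closing under unions picks the largest profile in each $\sim$-class. To obtain a selection we pick the smallest one, when it exists. As usual in lattice theory, it consists of irreducible elements.

\begin{definition}[\bfseries Reduced composition]
A view $X\in a(w)$ is \emph{irreducible} if it is not the union of a non-empty family of proper subsets of $X$ that belong to $a(w)$. Let $Ja(w)$ be the set of irreducible views in $a(w)$. A profile $a$ is \emph{reduced} if $Ja=a$, and \emph{image-finite} if all its views are finite. For image-finite $a,b$ put $a\odot b=J(a\otimes b)$.
\end{definition}

\begin{lemma}\label{lem:J}
If $a\sim b$, then $Ja=Jb$. If $a$ is image-finite, then $Ja$ is a reduced profile and $Ja\sim a$.
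\end{lemma}
\begin{proof}
An irreducible member of $a^\cup(w)$ belongs to $a(w)$. A set is a union of smaller members of $a^\cup(w)$ iff it is a union of smaller members of $a(w)$. So $J(a^\cup)=Ja$, which gives the first claim. By induction on its size, every finite view is the union of a non-empty family of irreducible views. This gives $Ja\sim a$, and hence $JJa=Ja$.
\end{proof}

\begin{theorem}[\bfseries Finite views]\label{thm:finiteviews}
On any $W$, the operation $\odot$ is an associative selection on the image-finite profiles, and it satisfies \emph{(E)} and \emph{(S)}. The reduced image-finite profiles form a monoid under $\odot$ with unit $1$.
\end{theorem}
\begin{proof}
Image-finite profiles are closed under $\otimes$. So $a\odot b\sim a\otimes b$, and (E) and (S) follow from Lemma~\ref{lem:congruence}. By Lemmas~\ref{lem:congruence} and~\ref{lem:J},
\[
(a\odot b)\odot c=J((a\otimes b)\otimes c)=J(a\otimes(b\otimes c))=a\odot(b\odot c).
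\]
Finally, $1$ and all products are reduced, and $1\odot a=Ja=a\odot1$.
\end{proof}

\subsection{Finite frames}\label{sec:finiteframes}

On a finite frame all profiles are image-finite, but $1$ is a unit of $\odot$ only for the reduced ones. A small change repairs this. We identify a function $k:W\to W$ with the profile $w\mapsto\{\{k(w)\}\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Put $a\bullet b=a\otimes b$ if $a$ or $b$ is a permutation, and $a\bullet b=a\odot b$ otherwise. This is a selection with unit $1$. Since $a\bullet b\sim a\otimes b$, it satisfies (E) and (S), and $(a\bullet b)\bullet c\sim a\bullet(b\bullet c)$.

We claim that $a\bullet b$ is a permutation only if $a$ and $b$ are. If $a\bullet b$ is a permutation $\theta$, then $a\otimes b=\theta$, so the relations $\bar a$ and $\bar b$ compose to $\theta$. In a finite monoid one-sided inverses are two-sided, and the invertible relations are the permutations. Hence $\bar a$ and $\bar b$ are permutations. An empty view of $a$ or $b$ would now give an empty view of $a\otimes b$, so the claim follows.

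Suppose that at least two of $a,b,c$ are permutations. Then both bracketings are computed with $\otimes$. They agree, because a permutation on the left only reindexes the worlds and a permutation on the right only renames the elements of views.

Suppose that at most one of $a,b,c$ is a permutation. If $c$ is one, then $(a\bullet b)\bullet c$ is a renaming of $a\odot b$. If $c$ is not, then $(a\bullet b)\bullet c=(a\bullet b)\odot c$ by the claim. In either case $(a\bullet b)\bullet c$ is reduced. Symmetrically, $a\bullet(b\bullet c)$ is reduced. By Lemma~\ref{lem:J} the two are equal.
\end{proof}

Formulas do not distinguish these monoids from the original structures. Take the language of \cite{BS23} with group terms built from variables by $\cdot$ and $1$, and interpret group variables as profiles.

\begin{corollary}
A formula is valid in all models with $\cdot$ read as $\otimes$ iff it is valid in all finite models with $\cdot$ read as $\bullet$.
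\end{corollary}
\begin{proof}
In both classes (E), (S), $\B{1}\varphi\leftrightarrow\varphi$ and $\DB{1}\varphi\leftrightarrow\varphi$ rewrite the formula to the same formula whose group terms are all variables. Its truth does not depend on the operation. If it fails in some model, it fails in a finite one: identify worlds that agree on its subformulas, and give each class the images of the views at one representative.
\end{proof}

\subsection{Finite groups and ``someone believes''}

If only (S) is wanted, infinite views do no harm, provided that we start from groups with finitely many of them.

\begin{proposition}\label{prop:someone}
On any $W$, some set of profiles containing all those with finitely many views at each world carries an associative selection satisfying \emph{(S)}.
\end{proposition}
\begin{proof}
Let $G$ consist of the profiles $a$ such that $\DB{a}$ preserves intersections of non-empty chains. It contains every $a$ with all $a(w)$ finite. It is closed under $\otimes$, since $\DB{a\otimes b}=\DB{a}\DB{b}$. For $a\in G$ and $X\in a(w)$, Zorn's lemma gives a minimal $P\subseteq X$ with $w\in\DB{a}P$, and such a $P$ is a minimal member of $a(w)$. So the profile $\min a$ of minimal views satisfies $\DB{\min a}=\DB{a}$ and belongs to $G$. It is also determined by $\DB{a}$. Hence $a*b=\min(a\otimes b)$ satisfies (S) and is associative.
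\end{proof}

\section{Infinite frames}\label{sec:negative}

In this section $W$ is infinite.

\subsection{Products forced by associativity}

\begin{definition}[\bfseries Special profiles]
A profile is
\begin{itemize}
\item \emph{simple} if it has one view at each world, and \emph{binary} if it has at most two;
\item \emph{narrow} if, for some $n\in\mathbb N$, it has at most $n$ views at each world;
\item \emph{bounded} if it is narrow and, for some $n\in\mathbb N$, all its views have at most $n$ elements;
\item a \emph{choice profile} if all its views are singletons.
\end{itemize}
A choice profile $\delta$ is \emph{disjoint} if the sets $\bar\delta(w)$ are pairwise disjoint.
\end{definition}

A simple profile $\rho$ is given by the relation $\bar\rho$, and a choice profile $\chi$ by the relation $\bar\chi$. Within each of these two classes $\otimes$ is composition of relations. Functions belong to both. We fix a bijection $W\times\{+,-\}\to W$, written $(w,\pm)\mapsto w^{\pm}$. The \emph{fork} $F$ is the disjoint choice profile with $\bar F(w)=\{w^+,w^-\}$.

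In the next two lemmas $*$ is an associative selection on $G$, and we are in one of these cases:
\begin{itemize}
\item[(A)] $G$ is the set of all profiles, and (U) holds;
\item[(B)] $G$ contains all binary profiles, and (E) or (S) holds;
\item[(C)] $G$ is the set of image-finite profiles, and (E) or (S) holds.
\end{itemize}
In case (C) all profiles mentioned are understood to be image-finite. Note that $a*b=a\otimes b$ whenever $a\otimes b$ is simple.

\begin{lemma}[\bfseries Choice profiles]\label{lem:choice}
If $\chi,\chi'\in G$ are choice profiles, then $\chi*\chi'=\chi\otimes\chi'$. All narrow choice profiles belong to $G$.
\end{lemma}

\begin{lemma}[\bfseries Normal products]\label{lem:normal}
Every narrow profile $a$ has the form $\chi\otimes\rho$, with $\chi$ a narrow choice profile and $\rho$ simple. The product $\nf{a}:=\chi*\rho$ depends only on $a$. Moreover, for narrow $a,b$, simple $\rho$ and narrow choice profiles $\chi,\delta$:
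\begin{itemize}
\item[(i)] $\nf{a}\subseteq a$, \ $\nf{\rho}=\rho$ \ and \ $\nf{\chi}=\chi$;
\item[(ii)] $\chi*\nf{a}=\nf{\chi\otimes a}$ \ and \ $\nf{a}*\rho=\nf{a\otimes\rho}$;
\item[(iii)] if $\rho$ is bounded and $\delta$ is disjoint, then $\rho*\delta=\rho\otimes\delta=\nf{\rho\otimes\delta}$;
\item[(iv)] if $a$ is bounded, then $\nf{a}*\nf{b}=\nf{a\otimes b}$;
\item[(v)] if $a\sim b$, then $\nf{a}=\nf{b}$.
\end{itemize}
\end{lemma}

The proofs are in Appendices~\ref{ap:choice} and~\ref{ap:normal}. Permuting and merging points is the technique of \cite{KS18,ZM22}. There it is licensed by naturality, while here the instances we need are derived from associativity.

By (i) and (v), a normal product must discard every view that is a union of smaller ones. As a first consequence, there is little alternative to reduced composition. Call $*$ \emph{pointwise} if $a(w)=a'(w')$ implies $(a*b)(w)=(a'*b)(w')$. Both $\otimes$ and $\odot$ are pointwise.

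\begin{theorem}[\bfseries Uniqueness]\label{thm:unique}
Let $W$ be infinite. Every pointwise associative selection on the image-finite profiles that satisfies \emph{(E)} and \emph{(S)} agrees with $\odot$ on reduced bounded profiles.
\end{theorem}

The proof is in Appendix~\ref{ap:unique}. The results below do not assume that $*$ is pointwise.

\subsection{Residue classes}\label{sec:residues}

We now build views each of which is a union of smaller ones. A selection is then forced to discard them all.

\begin{example}\label{ex:residues}
We may assume that $W$ includes, as disjoint subsets, $\mathbb N$ and the set $T$ of finite binary strings. For $w=i_0\dots i_{n-1}\in T$ let
\[
Y_w=\Big\{m\in\mathbb N\;\Big|\; m\equiv\sum_{j<n}i_j2^j \pmod{2^n}\Big\},
\]
and let $w0,w1$ be the two extensions of $w$ by one digit. For $w\notin T$ put $Y_w=\emptyset$ and $w0=w1=w$. Then $Y_w=Y_{w0}\cup Y_{w1}$ for all $w\in W$. Let $\up w$ be the least set that contains $w$ and is closed under $u\mapsto u0$ and $u\mapsto u1$. Define
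\[
d(w)=\{Y_w\},\qquad s(w)=\{\{w0\},\{w1\}\}.
\]
\end{example}

\begin{lemma}\label{lem:shrink}
Suppose that $g\subseteq s\otimes g$ and that $\bar g(w)\subseteq Y_w$ for all $w$. Then every view of $g$ at the empty string $\varepsilon$ has at most one element.
\end{lemma}
\begin{proof}
We have $g(w)\subseteq g(w0)\cup g(w1)$. So, for every $n$, a view $X\in g(\varepsilon)$ belongs to $g(w)$ for some string $w$ of length $n$. Thus the elements of $X$ are congruent modulo every power of two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Suppose that an associative selection on all profiles satisfies one of the three laws. Then we are in case (A) or (B). Let $s'$ and $t$ be the choice profiles with $\bar s'(w)=\{w,w0,w1\}$ and $\bar t(w)=\up w$. By Lemma~\ref{lem:choice}, $t=t*s'$ and $t*s=s*t$. Since $Y_w=Y_{w0}\cup Y_{w1}$, we have $s'\otimes d\sim s\otimes d$. So $s'*d=s*d$ by Lemma~\ref{lem:normal}(v). For $g=t*d$ we obtain
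\[
g=t*s'*d=t*s*d=s*t*d=s*g.
\]
The views of $g$ at $w$ are among the sets $Y_u$ with $u\in\up w$, so Lemma~\ref{lem:shrink} applies. But $g(\varepsilon)$ is non-empty and all its members are infinite, a contradiction.
\end{proof}

\subsection{Groups with two members}

The profile $t$ has infinitely many views at a world. Proposition~\ref{prop:someone} shows that this cannot be avoided in a counterexample to (S). For (E) it can.

\begin{theorem}[\bfseries Binary profiles]\label{thm:binary}
Let $W$ be infinite.
\begin{enumerate}
\item No associative selection on a set containing all binary profiles satisfies \emph{(E)}.
\item There are three simple profiles such that no associative selection on a set containing them and the fork satisfies both \emph{(E)} and \emph{(S)}.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
We replace the one infinite choice made by $t$ with infinitely many binary choices. Let $c(w)=\{\up w\}$ and $o(w)=\{\emptyset,\{w\}\}$, and put $g=c*\nf{o}*d$. The views of $g$ at $\varepsilon$ are unions of residue classes, and by (E) not all of them are empty. Associativity again forces $g=s*g$, contrary to Lemma~\ref{lem:shrink}. Under (S) the derivation uses only finitely many profiles. The full proof is in Appendix~\ref{ap:binary}. \qed
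\end{proofsketch}

\section{Further work}

Our negative results concern selections. They do not cover operations that add views, or arbitrary operations that depend on more than the views. Closure under arbitrary unions restores associativity, and we do not know whether a variant with (E) and (S) exists on infinite frames if it may both discard views and add \emph{finite} unions of them. Our counterexamples also use non-reflexive relations, as the frames for composition in \cite{BS23} allow. It remains open whether the obstruction occurs among the groups generated by agents with equivalence relations.

\appendix
\section{Appendix}

We use the following observation several times. For any selection, profile $h$ and permutation $\theta$,
\begin{equation}\tag{Sym}
\text{if } h*\theta=h \text{ and } X\in h(w), \text{ then } \theta^{-1}[X]\in h(w).
\end{equation}
Indeed, every view of $h*\theta$ at $w$ is the $\theta$-image of a view of $h$ at $w$.

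\subsection{Proof of Proposition~\ref{prop:literal}}\label{ap:literal}

\begin{proof}
Let $0,1,2,3$ be distinct worlds, and write $023$ for $\{0,2,3\}$, and so on. Define profiles by
\begin{gather*}
a(0)=\{01\},\qquad a(1)=\{02\},\qquad b(0)=\{02,13\},\qquad c(0)=\{03,12\},\\
b(1)=c(1)=\{23\},\qquad b(2)=c(2)=\{01\},
\end{gather*}
with value $\{\emptyset\}$ in all other cases. Both $a\otimes b$ and $a\otimes c$ have the value $\{023,123\}$ at $0$, the value $\{012,013\}$ at $1$, and $\{\emptyset\}$ elsewhere. Also $a^\flat\otimes b^\flat=(a\otimes b)^\flat$, and likewise for $c$. Under either (E) or (S) none of these views can be discarded. Hence $a^\flat*b^\flat=a^\flat*c^\flat$, and by associativity
\[
(1*a^\flat)*b^\flat=(1*a^\flat)*c^\flat .
\]
The only relation in $(a^\flat)^\dagger$ is $\bar a$, so $(1*a^\flat)(0)=\{\bar a\}$. Thus for a member $r$ of the left side at world $0$, the pair $(r(0),r(1))$ is $(023,012)$ or $(123,013)$. For a member of the right side it is $(023,013)$ or $(123,012)$. So the two sides have no common member at $0$, although they are equal and inhabited.
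\end{proof}

\subsection{Proof of Lemma~\ref{lem:choice} (Choice profiles)}\label{ap:choice}

\begin{proof}
Assume (E) or (S). The views of $\chi\otimes\chi'$ are singletons, so discarding any of them violates both laws. This proves the first claim in cases (B) and (C). The $n$-th power $F^n$ of the fork is a disjoint choice profile with $2^n$ views at each world. So every narrow choice profile is $F^n\otimes k$ for some $n$ and some function $k$, and it belongs to $G$ by the first claim.

It remains to prove the first claim in case (A). For $C\subseteq W$ let $e_C$ be the simple profile with view $\{u\}$ at $u\in C$ and view $\emptyset$ elsewhere.

\emph{Step 1. For a permutation $\theta$ and any $a$, we have $a*\theta=a\otimes\theta$.} By (U), $a=(a*\theta)*\theta^{-1}$. So no view is lost in $a*\theta$.

\emph{Step 2. Let $(B_u)_{u\in C}$ be pairwise disjoint non-empty sets. Put $\beta(u)=\{\{v\}\mid v\in B_u\}$ for $u\in C$, and $\beta(u)=\{\emptyset\}$ otherwise. If $\chi$ is a choice profile with $\chi*e_C=\chi$, then $\chi*\beta=\chi\otimes\beta$.}

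The hypothesis implies $\bar\chi(w)\subseteq C$. So the views of $\chi\otimes\beta$ at $w$ are the singletons from the sets $B_u$ with $u\in\bar\chi(w)$. Let $\pi$ be the simple profile with view $\{u\}$ at each $v\in B_u$ and view $\emptyset$ elsewhere. Then $\beta*\pi=e_C$, so $(\chi*\beta)*\pi=\chi$. Hence $(\chi*\beta)(w)$ contains a singleton from each $B_u$ with $u\in\bar\chi(w)$. If $\theta$ transposes two elements of $B_u$, then $\beta*\theta=\beta$ by Step~1, so $(\chi*\beta)*\theta=\chi*\beta$. By (Sym), $(\chi*\beta)(w)$ contains all singletons from $B_u$.

\emph{Step 3. For non-empty $B$, let $\kappa_B$ be the choice profile with $\bar\kappa_B(w)=B$ for all $w$. Then $\kappa_B*k=\kappa_{k[B]}$ for every function $k$.}

Put $C=k[B]$. If $\theta$ transposes two elements of $C$, then $e_C*\theta=\theta*e_C$, and $\kappa_C*\theta=\kappa_C$ by Step~1. So $(\kappa_C*e_C)*\theta=\kappa_C*e_C$. Each value of $\kappa_C*e_C$ is a non-empty set of singletons from $C$, so (Sym) gives $\kappa_C*e_C=\kappa_C$. Apply Step~2 with $B_u=B\cap k^{-1}(u)$. It gives $\kappa_B=\kappa_C*\beta$. As $\beta*k=e_C$, we get $\kappa_B*k=\kappa_C*e_C=\kappa_C$.

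\emph{Step 4.} Let $\delta$ be a disjoint choice profile and $k$ a function. By (U) and Step~2 with $C=W$, we have $\chi*\delta=\chi\otimes\delta$ for every choice profile $\chi$. Together with Step~3 this gives
\[
\kappa_{\{w\}}*(\delta*k)=\kappa_{\bar\delta(w)}*k=\kappa_{k[\bar\delta(w)]}.
\]
Every view of the left side belongs to $(\delta*k)(w)$. Hence $\delta*k=\delta\otimes k$.

Since $|W\times W|=|W|$, every choice profile has the form $\delta\otimes k$ with $\delta$ disjoint. Given $\chi$ and $\chi'$, write $\chi'=\delta\otimes k$ and $\chi\otimes\delta=\delta'\otimes k'$ in this form. Then
\[
\chi*\chi'=\chi*\delta*k=(\chi\otimes\delta)*k=\delta'*(k'*k)=\delta'\otimes k'\otimes k=\chi\otimes\chi'.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal} (Normal products)}\label{ap:normal}

\begin{proof}
Take a bijection $j$ from $\{(w,X)\mid X\in a(w)\}$ onto $W$. Put $\bar\chi(w)=\{j(w,X)\mid X\in a(w)\}$ and $\bar\rho(j(w,X))=X$. Then $a=\chi\otimes\rho$. In this factorization $\chi$ is disjoint, and $\rho$ is bounded if $a$ is.

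Now let $\chi\otimes\rho=\chi'\otimes\rho'$ be any two factorizations. The set
\[
Z=\{(w,v,v')\mid v\in\bar\chi(w),\ v'\in\bar\chi'(w),\ \bar\rho(v)=\bar\rho'(v')\}
\]
has the cardinality of $W$, so we can code its elements bijectively by worlds. Let $\delta$ be the narrow choice profile such that $\bar\delta(w)$ consists of the codes of the triples beginning with $w$. Let the functions $k$ and $k'$ send the code of $(w,v,v')$ to $v$ and to $v'$. Then $\delta\otimes k=\chi$, $\delta\otimes k'=\chi'$ and $k\otimes\rho=k'\otimes\rho'$, and the last profile is simple. By Lemma~\ref{lem:choice},
\[
\chi*\rho=\delta*k*\rho=\delta*k'*\rho'=\chi'*\rho'.
\]

(i) The inclusion holds because $*$ is a selection. For the equations use $\rho=1\otimes\rho$, $\chi=\chi\otimes1$ and Lemma~\ref{lem:choice}.

(ii) Let $a=\chi_0\otimes\rho_0$. Then $\chi*\nf{a}=(\chi\otimes\chi_0)*\rho_0$ and $\nf{a}*\rho=\chi_0*(\rho_0\otimes\rho)$. These are the normal products of $\chi\otimes a$ and $a\otimes\rho$.

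(iii) Put $m=\rho\otimes\delta$. The views in $m(w)$ are the transversals of the disjoint family $(\bar\delta(u))_{u\in\bar\rho(w)}$, so $m$ is narrow. Let $h$ be either $\rho*\delta$ or $\nf{m}$. In both cases $h$ is the $*$-product of two profiles whose $\otimes$-product is $m$. If (S) holds, then $h=m$, because each $m(w)$ is an antichain.

In general, consider the permutations $\theta$ that map every $\bar\delta(u)$ onto itself. For these, $\delta*\theta=\delta$ by Lemma~\ref{lem:choice}, and $\nf{m}*\theta=\nf{m\otimes\theta}=\nf{m}$ by (ii). So $h*\theta=h$. These permutations form a group that acts transitively on $m(w)$. As $h(w)$ is non-empty, (Sym) gives $h=m$.

(iv) Write $a=\chi\otimes\rho$ with $\rho$ bounded, and $b=\delta\otimes\rho'$ with $\delta$ disjoint. By (iii) and (ii),
\[
\nf{a}*\nf{b}=\chi*(\rho*\delta)*\rho'=\chi*\nf{\rho\otimes\delta}*\rho'=\nf{(\chi\otimes(\rho\otimes\delta))\otimes\rho'}.
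\]
At $w$, the profile in the last brackets has the views $\bigcup_{u\in X}\bar\rho'(y_u)$, where $X\in a(w)$ and $y_u\in\bar\delta(u)$. So it is $a\otimes b$.

(v) We use the mechanism of Example~\ref{ex:nonassoc}. Let $\rho$ be simple with $\bar\rho(w)=\{w^+,w^-\}$, and let $k(w^\pm)=w$. Then $\rho*k=1$. The profile $a'=\rho\otimes(k\otimes a)$ is narrow, and $a'(w)=\{X\cup Y\mid X,Y\in a(w)\}$. By (iv) and (ii),
\[
\nf{a'}=\rho*k*\nf{a}=1*\nf{a}=\nf{a}.
\]
Since $a$ is narrow, finitely many repetitions of the step from $a$ to $a'$ reach $a^\cup$. So $\nf{a}=\nf{a^\cup}$, and likewise $\nf{b}=\nf{b^\cup}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique} (Uniqueness)}\label{ap:unique}

\begin{proof}
We are in case (C). It suffices to show that $\nf{a}=Ja$ for bounded $a$. For then Lemma~\ref{lem:normal}(iv) gives $a*b=\nf{a}*\nf{b}=\nf{a\otimes b}=a\odot b$ for reduced bounded $a,b$.

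By Lemmas~\ref{lem:J} and~\ref{lem:normal}, $\nf{a}=\nf{Ja}\subseteq Ja$. Conversely, let $X\in Ja(w)$. If $X=\emptyset$, then $X\in\nf{a}(w)$ by (S). Otherwise some $v\in X$ lies in no member of $a(w)$ properly included in $X$. Take a world $z\neq v$. Let $\rho$ be simple, with view $\{v\}$ at $v$, view $\emptyset$ on $X\setminus\{v\}$, and view $\{z\}$ outside $X$. Then $X$ is the only member of $a(w)$ whose image under $\bar\rho$ is $\{v\}$. So it is enough to prove that $\{v\}\in(\nf{a}*\rho)(w)$.

Define a bounded profile by $b(u^+)=(a\otimes\rho)(u)$ and $b(u^-)=\{\{z\}\}$. The family $(F\otimes b)(w)$ consists of subsets of $\{v,z\}$ and contains $\{v\}$ and $\{z\}$. Its only irreducible member containing $v$ is therefore $\{v\}$. By (E) and the inclusion already proved,
\[
\{v\}\in\nf{F\otimes b}(w)=(F*\nf{b})(w)\subseteq\nf{b}(w^+)\cup\{\{z\}\}.
\]
Let $l$ be the function $u\mapsto u^+$. As $*$ is pointwise, Lemma~\ref{lem:normal}(ii) gives
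\[
\{v\}\in\nf{b}(w^+)=(1*\nf{b})(w^+)=(l*\nf{b})(w)=\nf{a\otimes\rho}(w)=(\nf{a}*\rho)(w).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary} (Binary profiles)}\label{ap:binary}

\begin{proof}
(1) Suppose that such a selection exists, so that we are in case (B). Items (i)--(v) refer to Lemma~\ref{lem:normal}. We use the notation of Example~\ref{ex:residues} and the profiles
\begin{gather*}
c(w)=\{\up w\},\qquad p(w)=\{\{w0,w1\}\},\qquad p'(w)=\{\{w,w0,w1\}\},\\
o(w)=\{\emptyset,\{w\}\},\qquad e(w^+)=\{\{w\}\},\qquad e(w^-)=\{\emptyset\}.
\end{gather*}
Note that $o=F\otimes e$. Put $q=\nf{o}=F*e$ and $g=c*q*d$.

Every view of $g$ at $w$ is a possibly empty union of sets $Y_u$ with $u\in\up w$. So $\bar g(w)\subseteq Y_w$, and every view at $\varepsilon$ is empty or infinite. By (E), $\bar g(\varepsilon)=\mathbb N$, so some view at $\varepsilon$ is infinite. We prove that $g=s*g$, which contradicts Lemma~\ref{lem:shrink}.

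For $A\subseteq W$ write $A^\pm=\{u^\pm\mid u\in A\}$. Define a simple profile $c'$, a choice profile $H$ and a profile $m$ by
\begin{gather*}
c'(w^\pm)=\{(\up w)^\pm\},\qquad \bar H(w^+)=\{w^+,w^-\},\qquad \bar H(w^-)=\{w^-\},\\
m(w)=\{A^+\cup(\up w\setminus A)^-\mid A\subseteq\up w\}.
\end{gather*}

\emph{Step 1. $c*F=F*c'*H$.}

Let $h_1$ and $h_2$ be the two sides. We have $c\otimes F=m=F\otimes(c'\otimes H)$, so $h_1,h_2\subseteq m$. We show that both equal $m$. If (S) holds this is immediate, since each $m(w)$ is an antichain.

Without (S), fix $w$ and $A\subseteq\up w$, and put $X=A^+\cup(\up w\setminus A)^-$. Take distinct worlds $x,y$. Let $k$ be the function with value $x$ on $A$ and $y$ elsewhere, and let $k'(u^\pm)=k(u)^\pm$. By Lemma~\ref{lem:choice}, $F*k'=k*F$ and $H*k'=k'*H$. The simple profiles $c\otimes k$ and $c'\otimes k'$ are bounded. Put
\[
n=(c\otimes k)\otimes F=F\otimes((c'\otimes k')\otimes H).
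\]
The views of $n$ at $u$ are the transversals of the pairs $\{z^+,z^-\}$ with $z\in k[\up u]$. By (iii),
\[
h_1*k'=(c\otimes k)*F=n=\nf{n}.
\]
By (iv) and (ii),
\[
h_2*k'=F*(c'\otimes k')*H=\nf{n}=n.
\]
Now $k'[X]\in n(w)$, so each $h_i(w)$ has a member with image $k'[X]\subseteq\{x^+,y^-\}$. The only member of $m(w)$ whose $k'$-image is included in $\{x^+,y^-\}$ is $X$. Hence $X\in h_1(w)$ and $X\in h_2(w)$.

\emph{Step 2. $g=q*g$.}

We have $H\otimes e=e\otimes o$, so $H*e=\nf{e\otimes o}=e*q$ by (iv). Also $c'*e=e*c$, since these are products of simple profiles and $c'\otimes e=e\otimes c$. By Step~1,
\[
c*q=c*F*e=F*c'*H*e=F*c'*e*q=F*e*c*q=q*c*q.
\]
Multiply by $d$ on the right.

\emph{Step 3. $g=p*g$.}

The profiles $(p'\otimes o)\otimes d$ and $(p\otimes o)\otimes d$ are equal: both have the value $\{\emptyset,Y_{w0},Y_{w1},Y_w\}$ at $w$. So $p'*q*d=p*q*d$ by (iv) and (ii). For the simple profiles $c,p,p'$ we have $c=c*p'$ and $c*p=p*c$. Thus
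\[
g=c*p'*q*d=c*p*q*d=p*c*q*d=p*g.
\]

\emph{Step 4. $g=s*g$.}

We have $(p\otimes o)(w)=\{\emptyset,\{w0\},\{w1\},\{w0,w1\}\}$ and $(s\otimes o)(w)=\{\emptyset,\{w0\},\{w1\}\}$. So $p\otimes o\sim s\otimes o$, and $p*q=s*q$ by (iv) and (v). By Steps~2 and~3,
\[
g=p*g=p*q*g=s*q*g=s*g.
\]
This proves (1).

\medskip

(2) Consider the proof of (1) when (S) also holds. Then neither the permutations in the proof of (iii) nor the functions $k,k'$ of Step~1 are needed. What remains uses Lemmas~\ref{lem:choice} and~\ref{lem:normal} finitely often. The proof of each instance mentions finitely many simple profiles and narrow choice profiles, and these are chosen independently of $*$. So there is a finite set $K$ of such profiles for which the proof gives a contradiction whenever $K\subseteq G$ and both laws hold.

Each choice profile in $K$ is $F^n\otimes k$ for some function $k$, and under (S) this product is also the $*$-product. So we may take $K$ to consist of $F$ and simple profiles $\rho_0,\dots,\rho_N$.

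Finally we use a standard coding (cf.\ \cite{Sierpinski35}). Take a bijection $W\times\mathbb N\to W$, written $(w,n)\mapsto\langle w,n\rangle$. Define functions $i(w)=\langle w,0\rangle$ and $j(\langle w,n\rangle)=\langle w,n+1\rangle$. Let $\rho$ be the simple profile whose view at $\langle w,n\rangle$ is $\bar\rho_n(w)$ if $n\leq N$, and $\emptyset$ otherwise. Then $\rho_n=i\otimes j^n\otimes\rho$ for $n\leq N$, and every selection agrees with $\otimes$ on simple profiles. So if $G$ contains $i$, $j$, $\rho$ and $F$, then it includes $K$.
\end{proof}

\end{document}
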